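# Which Optimal Transport Bounds Can Be Certified under High-Dimensional Potential Outcomes?

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharp lower bound on the mean squared individual treatment effect is a conditional optimal transport (OT) cost. In high dimension it is often replaced by a smaller surrogate built from projections or slices. We characterize, up to polynomial changes in sample size, how much of it any rotation-invariant procedure can certify. Outcomes lie in the unit ball of $\mathbb R^d$, covariates are arbitrary, and propensities are known and bounded away from zero. A certificate is a lower confidence bound valid for all such laws.

Let $\theta_r$ be the best OT bound obtained by keeping an $r$-dimensional projection of the outcome and only the *length* of the remainder. For every law, no rotation-invariant certificate based on $n$ units exceeds $\theta_r$ by a fixed margin, except with probability close to its error level, once $r$ is a large multiple of $n^2\log n$. The exponent 2 is optimal. Conversely, $O(r^2)$ units certify $\theta_r$ up to a fixed margin, given a working model that is correct up to rotation.

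We also show that rotation-invariant learning of Kantorovich dual potentials cannot pass $\theta_n$ in expectation, and that this is not a statistical limit. Under spectral and tail conditions that are needed only for power, a polynomial-time certificate reaches the Bures–Wasserstein bound to any fixed accuracy from $d^{1-c}$ units, with $c>0$ depending on the accuracy.

## 1 Introduction

An experiment reveals one potential outcome per unit, so $\mathbb E\|Y(1)-Y(0)\|^2$ is only partially identified. Its sharp lower bound is the average, over covariates, of a squared Wasserstein distance. When the outcome is an image, an expression profile or a learned embedding, this distance cannot be estimated uniformly well from a realistic sample. Partial identification (PI) asks for less than estimation, since a smaller number is still useful if it is guaranteed to be a lower bound.

Wang, Zhang and Gao (2026) pursue this idea with their conditioned subspace–slicing (CSS) bound. It adds the OT cost on a low-dimensional subspace to a rescaled sliced cost on the complement. They show that it is nearly sharp when signal and residual are independent and the residual transport is regular and nearly isotropic. Their work leaves a basic question open: *without any model, how much of the sharp bound can be certified from $n$ units, and by which quantity?*

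We show that their split into signal and residual is forced by the problem. The right summary of the residual is its Euclidean length, transported jointly with the signal. We call the result the *subspace–radius bound*. Once the subspace contains about $n^2\log n$ principal components, the directions of the residuals give a valid rotation-invariant procedure essentially nothing more. This holds for each law separately, and the procedure may be tailored to that law. The statement has content when $d$ is larger than $n^2\log n$.

The reason is not that residual directions are statistically invisible. If the two arms live in orthogonal subspaces, a few observations already show that cross inner products vanish while the others do not. The proof must reproduce such patterns *exactly*. We construct a finite population in which all inner products between different units are unchanged, while each unit's own residuals are nearly aligned. Only inner products between one unit's potential outcomes are altered, and no experiment observes those.

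Our contributions, all for bounded outcomes and known propensities, are as follows.

- We prove a ceiling on every valid certificate, on average over the orientation of the outcome space. It allows arbitrary covariates and extends to any fixed number of arms.
- We prove a converse for procedures that know the law up to rotation. Hence the sample size needed to certify a value is polynomially equivalent to the rank at which the subspace–radius bound passes it. With finitely many strata and a sufficiently spiked spectrum, PCA and a linear program attain the ceiling with no working model.
- We show that learned dual potentials obey a lower ceiling, at rank $n$. We give a valid certificate that breaks it, in one example with $O(\sqrt d)$ units where dual learning needs $\Omega(d)$.

**Organization.** Section 2 fixes the setting. Section 3 states the results, and Section 4 evaluates them on explicit models. Appendix A contains the proofs.

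### 1.1 Literature Review and Positioning

**OT-based causal bounds.** Ji, Lei and Spector (2023) learn dual potentials on one part of the sample and evaluate them on another. This gives valid bounds under an arbitrary working model. Our attainment results use their weak-duality principle, and Theorem 3.6 bounds what it can achieve with high-dimensional outcomes. Lin, Gao, Blanchet and Glynn (2026) study inference for conditional OT with smooth densities. Gao, Ge and Qian (2024) treat several arms through multi-marginal OT.

**High-dimensional transport.** Niles-Weed and Rigollet (2022) introduced the spiked transport model. They and Kato and Wang (2026) prove minimax lower bounds for estimating Wasserstein distances. Such bounds concern the worst law in a class, whereas ours applies to each given law. Projection surrogates include those of Paty and Cuturi (2019), and Nguyen (2026) finds the best weighted sum of one-dimensional costs that is a lower bound. That optimality is within a family of formulas. Ours is among all valid rotation-invariant procedures.

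**Origins of the techniques.** The contraction behind the subspace–radius bound is elementary, and we claim only its optimality. A signal vector plus a residual length also describes limits of Gram arrays (Dovbysh and Sudakov, 1982; see also Hall, Marron and Neeman, 2005). These weak limits do not constrain discontinuous statistics. Passing to a finite population of size $n^2$ is the sample–resample argument of distribution-free inference (Barber, 2020; Lee and Barber, 2021). The new step is the exact modification of that population. It uses a variant of the leverage reweighting of Cohen et al. (2015). The comparison with slicing is a quantitative use of Sudakov's (1978) theorem on typical projections.

**Sublinear spectral estimation.** Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017) estimate spectral moments with cycle statistics when the data are linear images of independent coordinates. Chen, Li, Tian and Zhu (2026) study estimation of the Fréchet distance. Theorem 3.7 borrows the cycle statistics. Its new feature is validity for every bounded law.

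## 2 Preliminaries

Write $\Pi_V$ for the orthogonal projection onto a subspace $V$. The Schatten $p$-norm is $\|\cdot\|_p$, so $\|\cdot\|_1$ is the nuclear norm and $\|\cdot\|_2$ the Frobenius norm. Constants may change from line to line and never depend on $d$.

**Potential outcomes and the sharp bound.** A unit has a covariate $Z$ in a standard Borel space and potential outcomes $Y(0),Y(1)$ in the unit ball of $\mathbb R^d$. Given these, it receives treatment $A=a$ with known probability $e_a(Z)\ge\eta>0$. We observe $n$ independent copies of $(Z,A,Y)$, where $Y=Y(A)$. Let $P$ denote the law of $Z$ together with the conditional laws $\mu_{a|z}$ of $Y(a)$. The sharp lower bound on $\mathbb E\|Y(1)-Y(0)\|^2$ is
$$\theta(P)=\mathbb E\,W_2^2(\mu_{0|Z},\mu_{1|Z}).$$

**Certificates.** Fix $\alpha\in(0,1/4]$. A *certificate* is a possibly randomized statistic $\widehat L$ such that
$$\Pr\nolimits_P\{\widehat L>\theta(P)\}\le\alpha\qquad\text{for every }P .$$
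For $U\in O(d)$, let $UP$ be obtained by applying $U$ to both outcomes. Then $\theta(UP)=\theta(P)$. Put $\overline{\Pr}_P=\int\Pr_{UP}\,dU$, with Haar measure on $O(d)$. For a rotation-invariant statistic, $\overline{\Pr}_P$ and $\Pr_P$ give the same distribution. Empirical OT, projection pursuit, slicing and CSS are all rotation invariant.

**Residual spectrum.** Let $S_a=\mathbb E\,Y(a)Y(a)^\top$, $S=S_0+S_1$, and
$$\lambda(V)=\|\Pi_{V^\perp}S\,\Pi_{V^\perp}\|_{\rm op}.$$
Let $V_r$ be spanned by $r$ leading eigenvectors of $S$, with $V_r=\mathbb R^d$ for $r\ge d$. Since $\operatorname{tr}S\le2$, we have $\lambda(V_r)\le2/(r+1)$.

**The CSS bound.** With superscripts denoting projected laws and $\mathrm{SW}_2$ the sliced Wasserstein distance, the bound of Wang, Zhang and Gao is
$$\mathrm{CSS}_r=\mathbb E\sup_{\dim V=r}\Big\{W_2^2\big(\mu^V_{0|Z},\mu^V_{1|Z}\big)+(d-r)\,\mathrm{SW}_2^2\big(\mu^{V^\perp}_{0|Z},\mu^{V^\perp}_{1|Z}\big)\Big\}.$$

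**Low-dimensional dual pairs.** Let $\mathcal D_r$ be the set of pairs $(f_0,f_1)$ of 4-Lipschitz functions from the unit ball of $\mathbb R^{r+1}$ to $[-4,4]$ that satisfy $f_0(x)+f_1(x')\le\|x-x'\|^2$.

## 3 Theoretical Analysis: Subspace–Radius Certificates

### 3.1 A Certified Lower Bound

For a subspace $V$, put $\Phi_V(y)=(\Pi_Vy,\|\Pi_{V^\perp}y\|)$ and define
$$\theta_V(P)=\mathbb E\,W_2^2\big((\Phi_V)_\#\mu_{0|Z},(\Phi_V)_\#\mu_{1|Z}\big),\qquad \theta_r(P)=\sup_{\dim V\le r}\theta_V(P).$$

**Proposition 3.1 (Validity and comparison).**

1. For all subspaces $V,V'$, we have $\theta_V\le\theta$ and $\sqrt{\theta_{V'}}\le\sqrt{\theta_V}+2\sqrt{\lambda(V)\dim V'}$.
2. If $Z$ takes at most $J$ values, then $\sqrt{\mathrm{CSS}_r}\le\sqrt{\theta_{J(r+m)}}+Cm^{-1/10}$ for all $m\ge1$, with $C$ absolute.

By the first part, $O(r/\varepsilon^2)$ principal components do as well, up to $\varepsilon$, as the best subspace of dimension $r$. By the second, slicing adds nothing that a bounded number of extra directions and the radius do not already provide.

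### 3.2 A Ceiling for Every Valid Certificate

Our main result places no structural assumption on the law.

**Theorem 3.2 (Ceiling).** There is an absolute constant $C$ such that, for every certificate $\widehat L$ based on $n$ units, every $P$, every subspace $V$ and every $\varepsilon\in(0,1]$,
$$\overline{\Pr}_P\big\{\widehat L>\theta_V(P)+\varepsilon\big\}\ \le\ \alpha+\frac C\varepsilon\Big(n^2\lambda(V)\log 2n\Big)^{1/13}.$$
In particular, for $\beta\in(0,1)$ and a larger absolute constant $C'$,
$$\overline{\Pr}_P\{\widehat L>\theta_r(P)+\varepsilon\}\le\alpha+\beta\qquad\text{whenever }r\ge C'(\varepsilon\beta)^{-13}n^2\log 2n .$$

The certificate may depend on $P$ in any way. It may know the covariate law and all conditional outcome laws, lacking only the orientation $U$. The term $\alpha$ is unavoidable, since a certificate may output anything with probability $\alpha$. We have not optimized the exponent $1/13$. The factor $n^2$ cannot be replaced by a smaller power (Section 4.1).

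### 3.3 Finite-Sample Guarantees

> **Algorithm 1: subspace–radius certificate** ($J$ strata, rank $0\le r\le d$, $n\ge2$)
>
> 1. On the first half of the sample, average $Y_iY_i^\top/e_{A_i}(Z_i)$. Let $\widehat V$ be a leading $r$-dimensional eigenspace, identified with $\mathbb R^r$.
> 2. On the second half, maximize the average of $f_{A_i}(Z_i,\Phi_{\widehat V}(Y_i))/e_{A_i}(Z_i)$ over all $f$ with $f(z,\cdot)\in\mathcal D_r$ for each $z$. This is a linear program with $O(n^2)$ constraints.
> 3. Output the maximum minus $C_0(J/n)^{1/(r+3)}$, where $C_0=C_0(\alpha,\eta)$.

**Theorem 3.3 (Attainment).** Let $\beta\in(0,1)$. Below, $C$ depends only on $\alpha,\beta,\eta$.

(a) If the covariate space has $J$ points, Algorithm 1 is a certificate. For every $P$, with probability at least $1-\beta$, its output satisfies
$$\widehat L\ge\theta_s(P)-C\Big\{(J/n)^{1/(r+3)}+\sqrt{s\big(\lambda(V_r)+n^{-1/2}\big)}\Big\}\qquad\text{for all }s\ge0 .$$

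(b) Let the covariates be arbitrary. For every working model $P_0$ and $r\ge1$, there is a rotation-invariant certificate such that, under every $UP_0$, with probability at least $1-\beta$,
$$\widehat L\ge\theta_r(P_0)-C\big\{r/\sqrt n+(r/n)^{1/4}\big\}.$$

In (b) the working model affects power only, and we make no claim about running time.

Together, the two theorems characterize certification one law at a time. Let $n^\star(P,t)$ be the least $n$ for which some certificate has $\Pr_{UP}\{\widehat L>t\}\ge1/2$ for all $U$. Let $r^\star(P,t)$ be the least $r\ge1$ with $\theta_r(P)>t$. The minimum of the empty set is $\infty$.

**Theorem 3.4 (Sample size and rank are polynomially equivalent).** For every $P$, every $t$ and every $\varepsilon\in(0,1]$, with $n^\star=n^\star(P,t)$ and $C=C(\alpha,\eta)$,
$$r^\star(P,t-\varepsilon)\le C\varepsilon^{-13}\,(n^\star)^2\log 2n^\star,\qquad n^\star\le C\varepsilon^{-4}\,r^\star(P,t+\varepsilon)^2 .$$

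So, up to an arbitrarily small margin, the values that can be certified with a sample size independent of $d$ are exactly those reached by subspace–radius bounds of bounded rank. With $J$ strata this needs no working model. Take $s=r^\star(P,t+\varepsilon)$ and $r=\min\{d,\lceil Cs/\varepsilon^2\rceil\}$ in Theorem 3.3(a). Then Algorithm 1 certifies $t$ from $J\exp(C_\varepsilon s)$ units.

For strongly spiked spectra, Algorithm 1 is optimal at the same sample size as its competitors.

**Corollary 3.5 (Optimality at every strongly spiked law).** Fix $r$, $J$ and $\eta$. Let $P_n$ be laws in any dimensions, with $J$ strata and $\lambda(V_r)\,n^2\log n\to0$. Then the output $\widehat L^\star$ of Algorithm 1 is $\theta_r(P_n)+o_{P_n}(1)$. Moreover, every sequence of rotation-invariant certificates satisfies
$$\limsup_n\Pr\nolimits_{P_n}\{\widehat L>\widehat L^\star+\varepsilon\}\le\alpha\qquad\text{for all }\varepsilon>0 .$$

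The residual may carry most of the variance, depend on the signal, and differ between the arms.

### 3.4 Certification beyond Learned Dual Potentials

A *dual learner* maps $n$ observations to measurable functions $(\hat f_0,\hat f_1)$, bounded by some constant, with $\hat f_0(z,y)+\hat f_1(z,y')\le\|y-y'\|^2$. Its value is $\operatorname{val}_P(\hat f)=\sum_a\mathbb E\hat f_a(Z,Y(a))$, the expectation being over a fresh unit. This is the quantity that a held-out sample estimates in the method of Ji, Lei and Spector.

**Theorem 3.6 (Ceiling for learned duals).** For every dual learner and every $P$,
$$\int\mathbb E_{UP}\big[\operatorname{val}_{UP}(\hat f)\big]\,dU\le\theta_n(P).$$

The gap between rank $n$ here and rank $n^2$ in Theorem 3.2 is real. Let
$$\mathcal B^2(P)=\operatorname{tr}S-2\|S_0^{1/2}S_1^{1/2}\|_1$$
be the Bures–Wasserstein bound. It satisfies $\mathcal B^2\le\theta$ (Gelbrich, 1990).

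**Theorem 3.7 (Sublinear certification).** Fix an odd integer $k\ge1$, $\kappa>0$ and $\varepsilon\in(0,1)$. There is $C=C(k,\kappa,\varepsilon,\alpha,\eta)$ such that, for all $\tau\ge1$ and
$$n\ge C\big(\sqrt d+\tau^2d^{1-1/k}\big),$$
some rotation-invariant certificate, computable in polynomially many arithmetic operations, has the following property. Suppose that
$$\|S_0^{1/2}S_1^{1/2}\|_{\rm op}\le\kappa/d,\qquad \Pr\big\{|\langle Y(0),Y'(1)\rangle|>\tau/\sqrt d\big\}\le(nd)^{-3},\tag{1}$$
where $Y'(1)$ belongs to an independent unit. Then $\widehat L\ge\mathcal B^2(P)-4\kappa/k-\varepsilon$ with probability at least $1-\alpha$.

The certificate remains valid when (1) fails.

### 3.5 Application to Multi-World Partial Identification

The ceiling is not specific to two arms or to the quadratic cost. Consider $K$ arms, with $S=\sum_aS_a$. Let $\Gamma$ be the $K\times K$ Gram matrix of a unit's potential outcomes. For a joint law $Q$ of covariate and potential outcomes, let $\psi(Q)=\mathbb E_Q\,c(Z,\Gamma)$. Here $c$ is measurable, $|c|\le1$, and $c$ is 1-Lipschitz in $\Gamma$ for the maximum-entry norm. After scaling, this includes every contrast $\mathbb E\|\sum_aw_aY(a)\|^2$.

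Let $\Gamma^V$ be the Gram matrix of the vectors $\Pi_VY(a)$, and let $D=\operatorname{diag}(\|\Pi_{V^\perp}Y(a)\|)$. Define
$$\psi_V(P)=\inf\mathbb E\,c(Z,\Gamma^V+D\Omega D).$$
The infimum runs over joint laws of the covariate, the potential outcomes and a correlation matrix $\Omega$ that are compatible with $P$.

**Theorem 3.8 (Multi-world ceiling).** Suppose $\Pr_Q\{\widehat L>\psi(Q)\}\le\alpha$ for every $Q$ with outcomes in the unit ball. Then, for all $P$, $V$ and $\varepsilon\in(0,1]$,
$$\overline{\Pr}_P\{\widehat L>\psi_V(P)+\varepsilon\}\le\alpha+C_K\,\varepsilon^{-1}\big(n^2\lambda(V)\log2n\big)^{1/13}.$$

Replacing $c$ by $-c$ gives the corresponding statement for upper confidence bounds.

## 4 Examples

These examples are analytic and have no covariates. Throughout, $\xi$ is uniform on the unit sphere.

### 4.1 Orthogonal Arms

Let $d$ be even, and let $Y(0),Y(1)$ be uniform on the unit spheres of two orthogonal subspaces of dimension $d/2$. Then $\theta=\mathcal B^2=2$, $\theta_0=0$ and $S=2I/d$. Proposition 3.1 gives $\theta_r\le8r/d$. For rotation-invariant procedures:

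- If $n=o(\sqrt{d/\log d})$, no positive constant can be certified (Theorem 3.2 with $V=\{0\}$).
- If $n\ge C_\varepsilon\sqrt d$, the value $2-5\varepsilon$ can be certified (Theorem 3.7 with $k=\tau=1$ and $\kappa=\varepsilon$).
- A dual learner has expected value at most $8n/d$ (Theorem 3.6).

Here $r^\star(P,1/2)>d/16$ and $n^\star(P,1)\le C\sqrt d$. So the exponent 2 is optimal in Theorem 3.2 and in the first inequality of Theorem 3.4.

### 4.2 Anisotropic Elliptical Arms

Let $Y(a)=\Sigma_a^{1/2}\xi$ with $0\prec\Sigma_a\preceq I$, a bounded analogue of the synthetic model of Wang, Zhang and Gao. The optimal map is linear, so $\theta=\mathcal B^2$. The norms concentrate and $\|S\|_{\rm op}\le 2/d$. Hence, for $n=o(d)$, rotation-invariant dual learners have expected value at most $(\sqrt{\operatorname{tr}S_0}-\sqrt{\operatorname{tr}S_1})^2+o(1)$.

The tail probability in (1) is at most $2e^{-\tau^2/2}$, and we may take $\kappa=1$. So for odd $k\ge3$, a sample of $C_kd^{1-1/k}\log d$ units certifies $\theta-5/k$, whatever the anisotropy.

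### 4.3 A Purely Radial Effect

Let $Y(0)=\xi/2$ and $Y(1)=(1/2\pm\delta)\xi$ with an independent fair sign. Then $\theta=\theta_0=\delta^2$, which Algorithm 1 attains with $r=0$.

For fixed $r$ and $d\to\infty$, $\mathrm{CSS}_r$ tends to the squared distance between the laws of $g/2$ and $(1/2\pm\delta)g$, with $g$ standard normal. The first-order terms in their density ratio cancel, so Talagrand's transport inequality bounds this limit by $O(\delta^4)$ as $\delta\to0$. Slicing therefore loses almost all of a small radial effect.

## 5 Conclusion

For bounded outcomes with unknown orientation, subspace–radius bounds describe what can be certified without assumptions, up to polynomial changes in sample size. The threshold at rank $n^2$ is sharp up to a logarithm, and learned dual potentials stop at rank $n$.

We do not know whether the logarithm is necessary, or whether the exponent 2 in the second inequality of Theorem 3.4 can be lowered. A procedure that uses a known coordinate system may pass the ceiling at favorable orientations, though not on average over orientations.

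## A Proofs for Section 3

### A.1 Auxiliary Results

We use four published facts.

**(F1) Matrix Chernoff bound** (Tropp, 2011, Theorem 2.2). Let $T_1,\dots,T_M$ be positive semidefinite $p\times p$ matrices with $\|T_j\|_{\rm op}\le a$ and $\sum_jT_j\preceq I$. If $\mathcal I$ is a uniform $N$-subset of $[M]$ and $t\ge e^2N/M$, then $\Pr\{\|\sum_{j\in\mathcal I}T_j\|_{\rm op}>t\}\le p\,e^{-t/a}$.

**(F2) Vector contraction** (Maurer, 2016). Suppose $|g_i(s)-g_i(s')|\le\|\phi_i(s)-\phi_i(s')\|$ on a countable index set. Then $\mathbb E\sup_s\sum_i\epsilon_ig_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_i\langle\boldsymbol\epsilon_i,\phi_i(s)\rangle$, where the $\epsilon_i$ and all coordinates of the $\boldsymbol\epsilon_i$ are independent signs.

**(F3) Schur multipliers** (Ando, Horn and Johnson, 1987). If $M_{xy}=\langle u_x,v_y\rangle$ with $\|u_x\|\|v_y\|\le c$ for all $x,y$, then the entrywise product satisfies $\|M\circ B\|_p\le c\|B\|_p$ for $p\ge1$.

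**(F4) Duality and entropy.** For laws on the unit ball of $\mathbb R^{r+1}$,
$$W_2^2(\mu,\nu)=\max_{f\in\mathcal D_r}\Big\{\int f_0\,d\mu+\int f_1\,d\nu\Big\}.$$
This is Villani (2009, Theorem 5.10), with mutually conjugate potentials normalized by $\max f_1=0$. For $\delta\le1$, the set $\mathcal D_r$ has a uniform $\delta$-net of log-cardinality at most $(C_1/\delta)^{r+1}$, with $C_1$ absolute (Kolmogorov and Tikhomirov, 1961).

Optimal conditional couplings can be chosen measurably in $z$ (Villani, 2009, Corollary 5.22). The finite-dimensional selections below are also taken to be measurable.

### A.2 Proof of Proposition 3.1

*Part 1.* If $V\subset V''$, then $\Phi_V$ is a 1-Lipschitz function of $\Phi_{V''}$. Hence $\theta_V\le\theta_{V''}\le\theta_{\mathbb R^d}=\theta$.

Write $V+V'=V\oplus H$ with $H\perp V$ and $\dim H\le\dim V'$. The point $\Phi_{V\oplus H}(y)$ is within $\sqrt2\|\Pi_Hy\|$ of $(\Pi_Vy,0,\|\Pi_{V^\perp}y\|)$. The triangle inequality gives
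$$\sqrt{\theta_{V'}}\le\sqrt{\theta_{V\oplus H}}\le\sqrt{\theta_V}+\sqrt2\sum_a\big(\mathbb E\|\Pi_HY(a)\|^2\big)^{1/2}\le\sqrt{\theta_V}+2\sqrt{\operatorname{tr}\Pi_HS},$$
and $\operatorname{tr}\Pi_HS\le\lambda(V)\dim V'$.

*Part 2.* Fix a stratum and $V$, and let $X_a\sim\mu_{a|z}^{V^\perp}$. Let $g$ be standard Gaussian on $V^\perp$, and let $\nu_a^g$ be the law of $\langle g,X_a\rangle$ given $g$. By homogeneity, the sliced term equals $\mathbb E_gW_2^2(\nu_0^g,\nu_1^g)$.

Let $H\subset V^\perp$ be spanned by $\min(m,d-r)$ leading eigenvectors of $\sum_a\mathbb EX_aX_a^\top$. The other eigenvalues are at most $2/m$. Put $\rho(x)=\|x-\Pi_Hx\|$ and $\bar\nu_a^g=\mathbb E[\nu_a^g\mid\Pi_Hg]$. This is the law of $\langle g,\Pi_HX_a\rangle+\rho(X_a)g'$, with $g'$ an independent standard normal variable. Using the same $g'$ in both arms gives
$$\mathbb E_gW_2^2(\bar\nu_0^g,\bar\nu_1^g)\le T,$$
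where $T$ is the squared Wasserstein distance between the laws of $(\Pi_HX_a,\rho(X_a))$.

Convolve $\nu_a^g$ and $\bar\nu_a^g$ with the uniform law on $[-h,h]$, where $h\le1$. Call the resulting distribution functions $F$ and $\bar F$. As a function of $g-\Pi_Hg$, the value $F(t)$ has gradient of norm at most $\sqrt{2/m}/(2h)$. The Gaussian Poincaré inequality and the Gaussian tail bound give
$$\mathbb E|F(t)-\bar F(t)|\le C\min\{m^{-1/2}h^{-1},e^{-t^2/4}\}\le Cm^{-1/4}h^{-1/2}e^{-t^2/8}.$$
Since $(x-y)^2\le2\big|x|x|-y|y|\big|$, the quantile coupling gives $W_2^2(F,\bar F)\le4\int|t|\,|F-\bar F|\,dt$. Taking $h=m^{-1/10}$, we obtain $\mathbb EW_2^2(\nu_a^g,\bar\nu_a^g)\le Cm^{-1/5}$.

The square root of the CSS objective is therefore at most $(W_2^2(\mu^V_{0|z},\mu^V_{1|z})+T)^{1/2}+Cm^{-1/10}$. Any coupling of the images under $\Phi_{V\oplus H}$ costs at least the sum in parentheses. Take the span of the $J$ subspaces $V\oplus H$ and apply Minkowski's inequality over strata. ∎

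### A.3 Private Directions

The next lemma is the core of the ceiling. Suppose each unit is nearly orthogonal to the span of the others. Then, in a random subpopulation, most of the trace of the Gram matrix can be removed as a block-diagonal matrix while leaving a positive semidefinite remainder. No unit of the subpopulation may be discarded, because that would bias the sample.

**Lemma A.1.** Let $\Xi_1,\dots,\Xi_M$ be $d\times K$ matrices whose columns have norm at most 1. Let $\mathcal H_j$ be the span of the columns of all $\Xi_i$ with $i\ne j$. Put $h_j=\|\Pi_{\mathcal H_j}\Xi_j\|_2^2$ and $\bar h=M^{-1}\sum_jh_j$. Let $\delta\in(0,1/2]$, and let $\mathcal I$ be a uniform $N$-subset of $[M]$ with $1\le N\le\delta M/8$.

There are positive semidefinite $K\times K$ matrices $B_j$, depending on $\mathcal I$, such that
$$\Big\|\sum_{j\in\mathcal I}\Xi_ju_j\Big\|^2\ge\sum_{j\in\mathcal I}u_j^\top B_ju_j\qquad\text{for all }u_j\in\mathbb R^K,\tag{2}$$
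and the losses $\ell_j=\operatorname{tr}(\Xi_j^\top\Xi_j-B_j)$ satisfy
$$\mathbb E\,\frac1N\sum_{j\in\mathcal I}\ell_j\le4K\delta+2K\bar h\,\delta^{-3}\log(KM/\delta).\tag{3}$$

*Proof.* Work in the span of all columns, which has dimension at most $KM$.

*Step 1: dual vectors.* Let $R_j=\Xi_j-\Pi_{\mathcal H_j}\Xi_j$. Let the columns of $G_j$ be the left singular vectors of $R_j$ with squared singular value at least $\delta$. There may be none. Then $G_j^\top\Xi_i=0$ for $i\ne j$. The matrix $B_j^0=\Xi_j^\top G_jG_j^\top\Xi_j$ satisfies
$$\operatorname{tr}(\Xi_j^\top\Xi_j-B_j^0)\le h_j+K\delta.\tag{4}$$

Let $\mathcal H_{<j}$ be the span of the columns of $\Xi_1,\dots,\Xi_{j-1}$. Let $\mathcal E_j$ be its orthogonal complement in $\mathcal H_{<j+1}$. The spaces $\mathcal E_j$ are mutually orthogonal. Write $G_j=E_j+F_j$ with $E_j=\Pi_{\mathcal E_j}G_j$. Then
$$\sum_j\|E_j^\top x\|^2\le\|x\|^2\qquad\text{for all }x.\tag{5}$$

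A column of $G_j$ has the form $R_jv/\sigma$, with $v$ a right singular vector and $\sigma^2\ge\delta$. The vector $\Xi_jv-\Pi_{\mathcal H_{<j}}\Xi_jv$ lies in $\mathcal E_j$. Since $\mathcal H_{<j}\subset\mathcal H_j$, it differs from $R_jv$ by at most $\|\Pi_{\mathcal H_j}\Xi_jv\|$. Summing over the orthonormal vectors $v$ gives $\|F_j\|_2^2\le h_j/\delta$.

*Step 2: reweighting.* Put $a=\delta/\log(KM/\delta)$ and
$$\Lambda(s)=I+\delta^{-1}\sum_js_jF_jF_j^\top .$$
Choose $s\in(0,1]^M$ to maximize $a\sum_j\log s_j-\log\det\Lambda(s)$. The maximum exists because $\log\det\Lambda\ge0$. It does not depend on $\mathcal I$.

At the maximum every partial derivative is nonnegative. Thus the matrices
$$T_j=\delta^{-1}s_j\,\Lambda^{-1/2}F_jF_j^\top\Lambda^{-1/2}$$
have trace at most $a$. They also satisfy $\sum_jT_j\preceq I$. Comparison with $s=\mathbf 1$ gives
$$a\sum_j(1-s_j)\le-a\sum_j\log s_j\le\log\det\Lambda(\mathbf 1)\le\delta^{-2}\sum_jh_j.\tag{6}$$
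By (F1), the event $\mathcal G=\{\sum_{j\in\mathcal I}T_j\preceq\delta I\}$ fails with probability at most $KMe^{-\delta/a}=\delta$.

*Step 3: using the units outside $\mathcal I$.* Assume $\mathcal G$, and let $x=\sum_{j\in\mathcal I}\Xi_ju_j$. For $j\notin\mathcal I$ we have $G_j^\top x=0$, so $F_j^\top x=-E_j^\top x$. Put $\phi=\sum_{j\in\mathcal I}s_j\|F_j^\top x\|^2$. Then
$$\frac\phi\delta\le\delta\,x^\top\Lambda x\le\delta\|x\|^2+\phi+\sum_{j\notin\mathcal I}\|E_j^\top x\|^2 .$$
Rearranging,
$$\frac\phi\delta\le\frac1{1-\delta}\Big(\delta\|x\|^2+\sum_{j\notin\mathcal I}\|E_j^\top x\|^2\Big).$$
Using $\|v+w\|^2\le\|v\|^2/(1-\delta)+\|w\|^2/\delta$ and then (5),
$$\sum_{j\in\mathcal I}s_j\|G_j^\top x\|^2\le\frac1{1-\delta}\sum_{j\in\mathcal I}\|E_j^\top x\|^2+\frac\phi\delta\le\frac{1+\delta}{1-\delta}\|x\|^2 .$$

For $j\in\mathcal I$ we have $\|G_j^\top x\|^2=u_j^\top B_j^0u_j$. So (2) holds with $B_j=\frac{1-\delta}{1+\delta}s_jB_j^0$ on $\mathcal G$, and with $B_j=0$ otherwise.

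On $\mathcal G$, (4) gives $\ell_j\le h_j+3K\delta+K(1-s_j)$. Otherwise $\ell_j\le K$. Averaging over $\mathcal I$ and applying (6) proves (3). ∎

### A.4 Proof of Theorems 3.8 and 3.2

Write $\lambda=\lambda(V)$ and $u=n^2\lambda\log2n$. Let $\gamma\in(0,1/2]$ satisfy $\gamma^{13}\ge C_Ku$ for a sufficiently large $C_K$. It suffices to bound the probability by $\alpha+C_K'\gamma/\varepsilon$ for every such $\gamma$. If no such $\gamma$ exists, the theorem is trivial. Set
$$\delta=\gamma^2,\qquad N=\lceil n^2/\gamma^2\rceil,\qquad M=\lceil8N/\delta\rceil\le18n^2/\gamma^4 .$$

*Step 1: a finite population.* Choose a joint law in the definition of $\psi_V$ whose value $\psi_0$ is at most $\psi_V+\varepsilon/2$. Draw $M$ independent units $(Z_j,(Y_j(a))_a,\Omega_j)$ from it, and draw an independent uniform $N$-subset $\mathcal I$. Let $\Xi_j$ have columns $\Pi_{V^\perp}Y_j(a)$.

The space $\mathcal H_j$ is independent of $\Xi_j$, and $\mathbb E\,\Xi_j\Xi_j^\top\preceq\lambda I$. Hence $\mathbb Eh_j\le KM\lambda$. If $d\ge KN$, apply Lemma A.1. Since $\log(KM/\delta)=O_K(\gamma^{-1}\log2n)$, it gives
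$$\mathbb E\,\frac1N\sum_{j\in\mathcal I}\ell_j\le4K\gamma^2+O_K(\gamma^{-11}u)\le5K\gamma^2.\tag{7}$$
If $d<KN$, take $B_j=0$. Then $\mathbb E\ell_j\le d\lambda\le KN\lambda$, and (7) holds again.

*Step 2: changing the cross-world inner products.* Let $\mathbf G$ be the Gram matrix of the $KN$ vectors $Y_j(a)$ with $j\in\mathcal I$. It dominates the Gram matrix of their residuals, so (2) gives $\mathbf G\succeq\bigoplus_jB_j$. Put $D_j'=\operatorname{diag}(B_j)^{1/2}$ and
$$\mathbf G'=\mathbf G-\bigoplus_jB_j+\bigoplus_jD_j'\Omega_jD_j' .$$
This matrix is positive semidefinite. It agrees with $\mathbf G$ on the diagonal and in every entry that involves two different units.

It is the Gram matrix of vectors $Y_j'(a)$ in the unit ball of $\mathbb R^d$. Indeed, its rank is at most $KN$, and it equals $\mathbf G$ when $d<KN$. Let $Q'$ be the uniform law on the $N$ modified units $(Z_j,(Y_j'(a))_a)$.

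By (2), $0\preceq B_j\preceq\Xi_j^\top\Xi_j$. So every entry of $\Xi_j^\top\Xi_j-B_j$ has modulus at most $\min(1,\ell_j)\le\sqrt{\ell_j}$, and every entry of $D_j-D_j'$ has modulus at most $\sqrt{\ell_j}$. The $j$th diagonal block of $\mathbf G'$ is therefore within $3\sqrt{\ell_j}$ of $\Gamma_j^V+D_j\Omega_jD_j$, entry by entry.

The original units in $\mathcal I$ are i.i.d. Together with (7), this gives
$$\mathbb E|\psi(Q')-\psi_0|\le3\sqrt{5K}\,\gamma+N^{-1/2}\le8\sqrt K\,\gamma .$$
With $t=\psi_V+\varepsilon$, Markov's inequality gives $\Pr\{\psi(Q')>t\}\le16\sqrt K\gamma/\varepsilon$.

*Step 3: indistinguishability.* For a data set, let $\varphi$ be the probability that $\widehat L>t$ after a Haar rotation is applied to its outcomes. Two lists of vectors with the same Gram matrix differ by an orthogonal map. So $\varphi$ depends on the outcomes only through their Gram matrix.

Sample $n$ units from $Q'$ by drawing indices from $\mathcal I$ with replacement, and assign treatments by the given design. The indices are distinct with probability at least $1-\gamma^2/2$, independently of the pool. When they are distinct, the observed Gram matrix equals that of the corresponding original outcomes. Those original observations are i.i.d. from $P$. Hence
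$$\overline{\Pr}_P\{\widehat L>t\}=\mathbb E_P\varphi\le\mathbb E\big[\mathbb E_{Q'}\varphi\big]+\gamma^2/2 .$$

Whenever $\psi(Q')\le t$, validity under every rotation of $Q'$ gives $\mathbb E_{Q'}\varphi\le\alpha$. The right side is thus at most $\alpha+16\sqrt K\gamma/\varepsilon+\gamma^2/2$. This proves Theorem 3.8.

For Theorem 3.2, apply it to $\widehat L/4$ with $K=2$ and $c=(\Gamma_{00}+\Gamma_{11}-2\Gamma_{01})/4$. The validity hypothesis holds because $\theta\le4\psi(Q)$ for every compatible $Q$. Taking $\Omega$ to be the all-ones matrix shows that $4\psi_V\le\theta_V$. The last assertion of the theorem follows with $V=V_r$. ∎

### A.5 Proof of Theorem 3.3

*Part (a).* First we check that Step 2 is a linear program. Impose the range, Lipschitz and feasibility constraints only at the sample points of each stratum. Extend a solution by
$$f_a(x)=\max\{-4,\ \max_i(f_a(x_i)-4\|x-x_i\|)\},$$
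where $i$ runs over the points of arm $a$ in that stratum. The cost is 4-Lipschitz in each variable, so the extension lies in $\mathcal D_r$.

Condition on $\widehat V$. By (F4), the supremum over $f$ of the expected objective is $\theta_{\widehat V}$. The class has a $\delta$-net of log-cardinality $J(C_1/\delta)^{r+1}$. Take $\delta=C_1(J/n)^{1/(r+3)}$. Hoeffding's inequality and a union bound show that, with probability at least $1-\beta'$, the empirical maximum is within
$$C(\beta',\eta)\,(J/n)^{1/(r+3)}\tag{8}$$
of $\theta_{\widehat V}$. If $\delta>1$, this follows from boundedness. Choosing $C_0=C(\alpha,\eta)$ gives validity, since $\theta_{\widehat V}\le\theta$.

The matrix $\widehat S$ of Step 1 is unbiased for $S$, and $\mathbb E\|\widehat S-S\|_2^2\le3/(\eta^2n)$. Weyl's inequality gives $\lambda(\widehat V)\le\lambda(V_r)+2\|\widehat S-S\|_{\rm op}$. Proposition 3.1 and $\theta\le4$ give $\theta_s\le\theta_{\widehat V}+8\sqrt{s\lambda(\widehat V)}$. Markov's inequality and (8) finish the proof.

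*Part (b).* We may assume $r\le d$. For an $r\times d$ matrix $T$ with orthonormal rows, let $\rho_T(y)=(\|y\|^2-\|Ty\|^2)^{1/2}$. Given a measurable map $z\mapsto f(z,\cdot)\in\mathcal D_r$, put
$$g_T(Z,A,Y)=f_A\big(Z,(TY,\rho_T(Y))\big)/e_A(Z).$$
Then $\mathbb E_Pg_T\le\theta(P)$ for every $P$ and $T$.

By (F4), we can fix $f$ and $T_0$ with $\mathbb E_{P_0}g_{T_0}\ge\theta_r(P_0)-n^{-1/2}$. To make $f$ measurable, choose for each $z$ the first maximizer in a fine finite net of $\mathcal D_r$. Under $UP_0$, the same expectation is attained at $T_0U^\top$.

Let $\tilde g_T$ be obtained by replacing $\rho_T$ with $(\rho_T-h)_+$, where $h>0$. Then $|g_T-\tilde g_T|\le4h/\eta$. For a fixed observation, $\tilde g_T$ is a $(4/\eta)$-Lipschitz function of $(TY,\|TY\|^2/(2h))$. Since $\|T\|_2=\|T^\top T\|_2=\sqrt r$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sup_T\sum_i\langle\boldsymbol\epsilon_i,TY_i\rangle\le r\sqrt n,\qquad\mathbb E\sup_T\sum_i\epsilon_i\|TY_i\|^2\le\sqrt{rn}.$$
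By symmetrization and (F2), applied to a countable dense set of matrices $T$,
$$\mathbb E\sup_T\Big(\frac1n\sum_ig_T(Z_i,A_i,Y_i)-\mathbb E_Pg_T\Big)\le\frac C\eta\Big(\frac r{\sqrt n}+\frac{\sqrt{r/n}}h+h\Big).$$

Take $h=(r/n)^{1/4}$. Let $\widehat L$ be the supremum over $T$ of the empirical mean, minus $C(\alpha,\eta)\{r/\sqrt n+(r/n)^{1/4}\}$. It is rotation invariant, and the bounded-differences inequality shows that it is a certificate. Hoeffding's inequality at $T_0U^\top$ gives the stated power. ∎

### A.6 Proof of Theorem 3.4 and Corollary 3.5

Suppose $n=n^\star(P,t)$ is finite. Apply Theorem 3.2 with $\beta=1/8$ and $r=\lceil C\varepsilon^{-13}n^2\log2n\rceil$. Under $\overline{\Pr}_P$, the certificate exceeds $\theta_r+\varepsilon$ with probability at most $3/8$. It exceeds $t$ with probability at least $1/2$. Hence $\theta_r>t-\varepsilon$, which is the first inequality.

For the second, apply Theorem 3.3(b) with $P_0=P$, $\beta=1/2$, $r=r^\star(P,t+\varepsilon)$ and $n=\lceil C\varepsilon^{-4}r^2\rceil$.

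For the corollary, Theorem 3.3(a) with $s=r$ gives $\widehat L^\star\ge\theta_r-o_{P_n}(1)$. The reverse bound follows from (8) and $\theta_{\widehat V}\le\theta_r$. Theorem 3.2 with $V=V_r$ gives the comparison with other certificates. ∎

### A.7 Proof of Theorem 3.6

Let $\mathbf O$ be a sample from $P$, and let $V$ be the span of its $n$ outcomes. Let $U$ be Haar distributed and independent of $\mathbf O$. Given both, let $R$ be Haar distributed on the orthogonal maps that fix $V$ pointwise.

The pair $(\mathbf O,UR)$ has the same law as $(\mathbf O,U)$, and the rotated data sets $UR\,\mathbf O$ and $U\mathbf O$ coincide. Let $\hat f$ be learned from $U\mathbf O$, and put
$$\bar f_a(z,y)=\mathbb E_R\,\hat f_a(z,URy).$$
The integral in the theorem therefore equals $\mathbb E\operatorname{val}_P(\bar f)$.

The pair $\bar f$ is feasible, and $\bar f_a(z,y)$ depends on $y$ only through $\Phi_V(y)$. Given $y$ and $y'$, rotate the residual of $y'$ to point along that of $y$. Feasibility then gives
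$$\bar f_0(z,y)+\bar f_1(z,y')\le\|\Phi_V(y)-\Phi_V(y')\|^2 .$$
Thus $\operatorname{val}_P(\bar f)\le\theta_V(P)\le\theta_n(P)$. ∎

### A.8 Proof of Theorem 3.7

We identify a bounded kernel on $\mu\otimes\nu$ with its integral operator from $L^2(\nu)$ to $L^2(\mu)$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$.

**Lemma A.2 (Cycle statistics).** Let $|\mathsf H|\le\tau_0$. Take $2j$ independent blocks of $b$ i.i.d. points, drawn alternately from $\mu$ and $\nu$ and arranged in a cycle. Let $U_j$ be the average, over all choices of one point per block, of the product of $\mathsf H$ along the $2j$ edges. With $\sigma=\|\mathsf H\|_{2j}$,
$$\mathbb EU_j=\sigma^{2j},\qquad\operatorname{Var}U_j\le(\sigma^2+\tau_0^2/b)^{2j}-\sigma^{4j}.$$

*Proof.* By approximating $\mathsf H$ with its averages over finite product partitions, we may assume both spaces are finite. The mean is $\operatorname{tr}(\mathsf H\mathsf H^*)^j$.

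For a nonempty set $\mathcal T$ of $t$ positions on the cycle, let $v_{\mathcal T}$ be the second moment of the conditional expectation of the product, given the points at those positions. Grouping pairs of summands by their common points gives $\operatorname{Var}U_j\le\sum_{\mathcal T}b^{-t}v_{\mathcal T}$. By the binomial theorem, it suffices to show that $v_{\mathcal T}\le\tau_0^{2t}\sigma^{4j-2t}$.

The positions cut the cycle into arcs of lengths $l_1,\dots,l_t$. The conditional expectation is the product of the kernels $\mathsf H^{(l_i)}$ at the endpoints of the arcs. Here $\mathsf H^{(l)}$ is an alternating product of $l$ factors $\mathsf H$ and $\mathsf H^*$. For $l\ge2$, it has the form $\langle u_x,v_y\rangle$ with $\|u_x\|\le\tau_0$ and $\|v_y\|\le\tau_0\sigma^{l-2}$.

If $t=1$, the variable $\mathsf H^{(2j)}(x,x)$ lies in $[0,\tau_0^2\sigma^{2j-2}]$ and has mean $\sigma^{2j}$. This gives the claim.

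If $t\ge2$, Hölder's inequality for Schatten norms gives
$$v_{\mathcal T}=\operatorname{tr}\prod_i\big(\mathsf H^{(l_i)}\circ\mathsf H^{(l_i)}\big)\le\prod_i\big\|\mathsf H^{(l_i)}\circ\mathsf H^{(l_i)}\big\|_{2j/l_i}.$$
Each factor is at most $\tau_0^2\sigma^{2l_i-2}$. For $l_i\ge2$ this follows from (F3) and $\|\mathsf H^{(l)}\|_{2j/l}\le\sigma^l$. For $l_i=1$ it follows from $\|\mathsf H\circ\mathsf H\|_{2j}\le\|\mathsf H\circ\mathsf H\|_2\le\tau_0^2$. ∎

**Lemma A.3 (A polynomial majorant).** Let $k$ be odd, $\kappa_0>0$ and $\omega=\kappa_0/k$. There are a polynomial $q(s)=\sum_{j=1}^kc_js^{2j}$ and a constant $c>0$ such that
$$q(s)\ge\max\Big\{s-\omega,\ c\sum_{j=1}^ks^{2j}\Big\}\quad(s\ge0),\qquad q(s)\le s+\omega\quad(0\le s\le\kappa_0).$$

*Proof.* Let $\chi(t)=1-\mathrm T_k(1-2t/\kappa_0^2)$, where $\mathrm T_k$ is the Chebyshev polynomial. Since $k$ is odd, $\chi\ge0$ on $[0,\infty)$. Also $\chi\le2$ on $[0,\kappa_0^2]$. From $\mathrm T_k(1+x)\ge1+k^2x$ for $x\ge0$, we get $\chi(-a)\le-2a/\omega^2$ for $a>0$.

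The function
$$p_a(t)=\frac{1-\chi(t)/\chi(-a)}{t+a}$$
is a polynomial of degree $k-1$ with positive leading coefficient. It is at least $1/(t+a)$ for $t\ge0$, and at most $(1+\omega^2/a)/(t+a)$ on $[0,\kappa_0^2]$. In particular, its coefficients are $O(1/a)$ for $a\ge\omega^2$. Define
$$q(s)=\frac{2s^2}\pi\int_0^\infty p_{\omega^2+v^2}(s^2)\,dv .$$
Then $q(s)\ge s^2/\sqrt{s^2+\omega^2}\ge s-\omega$. On $[0,\kappa_0]$ we have $q(s)\le s^2/\sqrt{s^2+\omega^2}+\omega\le s+\omega$. Finally, $q(s)/s^2$ is positive on $[0,\infty)$ and has degree exactly $2k-2$, which gives $c$. ∎

**Lemma A.4 (Unseen large inner products).** Let $\mu,\nu$ be laws on the unit ball of $\mathbb R^d$. Let $\mathsf G(x,y)=\langle x,y\rangle$, and let $\mathsf H$ be $\mathsf G$ clipped to $[-\tau_0,\tau_0]$. Draw $m$ independent points from each law. Suppose that, with probability greater than $\beta$, no cross pair has $|\mathsf G|>\tau_0$. Then
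$$\|\mathsf G\|_1\le\sum_{i\le d}\sigma_i(\mathsf H)+C_\beta\big(m^{-1/2}+\sqrt d/m\big).$$

*Proof.* Put $l=\log(2/\beta)$. Call $x$ *heavy* if $\nu\{y:|\mathsf G(x,y)|>\tau_0\}>l/m$, and define heavy points $y$ symmetrically. If the heavy points on either side had mass above $l/m$, the probability of no exceedance would be at most $2e^{-l}=\beta$. So both masses are at most $l/m$.

Let $p$ be the probability that a random pair is an exceedance with neither point heavy. The number of such pairs in the sample has mean $m^2p$ and variance at most $(1+2l)m^2p$. It vanishes with probability above $\beta$. Chebyshev's inequality gives $p\le(1+2l)/(\beta m^2)$.

Obtain $\mathsf G_0$ and $\mathsf H_0$ by setting heavy rows and columns to zero. The operator $\mathsf G$ factors through $\mathbb R^d$ as a product of two operators of Hilbert–Schmidt norm at most 1. Removing the heavy points changes each factor by at most $\sqrt{l/m}$ in that norm. Hence $\|\mathsf G-\mathsf G_0\|_1\le2\sqrt{l/m}$.

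Also $\mathsf G_0$ has rank at most $d$, and $\|\mathsf G_0-\mathsf H_0\|_2\le\sqrt p$. The triangle inequality for the sum of the $d$ largest singular values gives
$$\|\mathsf G_0\|_1\le\sum_{i\le d}\sigma_i(\mathsf H_0)+\sqrt{dp}\le\sum_{i\le d}\sigma_i(\mathsf H)+\sqrt{dp}.\qquad∎$$

*Proof of Theorem 3.7.* Let $\zeta\in(0,1)$ be a small constant, fixed at the end. The constant $C$ in the theorem is taken large in terms of $\zeta$.

*Step 1: construction.* Use two disjoint groups of $m=\lfloor n/2\rfloor$ units. In group $a$, form the vectors $\mathbf 1\{A=a\}\,Y\sqrt{\eta/e_a(Z)}$. Their laws $\mu$ and $\nu$ are supported in the unit ball and have second moments $\eta S_0$ and $\eta S_1$. The nonzero singular values of $\mathsf G$ are those of $\eta S_0^{1/2}S_1^{1/2}$. Thus $F=\|\mathsf G\|_1$ satisfies $F\le1$ and
$$\eta\mathcal B^2=\eta\operatorname{tr}S-2F .$$
Let $\widehat T$ be the sum of the two empirical mean squared norms. It is within $\zeta$ of $\eta\operatorname{tr}S$, except with probability $\alpha/2$.

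Put $\tau_0=\tau/\sqrt d$, $\kappa_0=\eta\kappa$ and $b=\lfloor m/k\rfloor$. Take $q$ and $\omega$ from Lemma A.3. Define
$$M_j=d^{2j-1}\|\mathsf H\|_{2j}^{2j},\qquad\Psi=\sum_jc_jM_j=\frac1d\sum_iq\big(d\sigma_i(\mathsf H)\big),\qquad\widehat\Psi=\sum_jc_jd^{2j-1}U_j .$$
Each $U_j$ is a normalized trace of a product of $2j$ matrices of size $b\times b$, so it is computable in polynomial time.

Set $\widehat F=1$ if some cross inner product exceeds $\tau_0$ in modulus, and $\widehat F=\omega+\widehat\Psi+3\zeta$ otherwise. The certificate is
$$\widehat L=\eta^{-1}\big(\widehat T-\zeta-2\widehat F\big).$$

*Step 2: concentration for every law.* Let $\delta=\tau^2d^{1-1/k}/b$, which is small when $C$ is large. Lemma A.2 gives, for $j\le k$,
$$\operatorname{Var}(d^{2j-1}U_j)\le(M_j^{1/j}+\delta)^{2j}-M_j^2\le\big((1+\delta)^{2k}-1\big)\max(1,M_j)^2 .$$
Lemma A.3 gives $M_j\le\Psi/c$. By Chebyshev's inequality, except with probability $\alpha/4$,
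$$|\widehat\Psi-\Psi|\le\zeta(1+\Psi).\tag{9}$$

*Step 3: validity.* If the probability of no exceedance is at most $\alpha/2$, then $\widehat F=1\ge F$ except with that probability. Otherwise, Lemmas A.4 and A.3 and the bound $n\ge C\sqrt d$ give $F\le\omega+\Psi+\zeta$. On the event (9), $\min(\Psi,1)\le\widehat\Psi+2\zeta$. Since $F\le1$, it follows that $F\le\widehat F$ on that event.

In both cases $\Pr\{\widehat F<F\}\le\alpha/2$. Therefore $\widehat L\le\mathcal B^2\le\theta$ with probability at least $1-\alpha$.

*Step 4: power.* Assume (1). An exceedance occurs with probability at most $m^2(nd)^{-3}\le\alpha/4$. Also $\|\mathsf G-\mathsf H\|_2^2\le(nd)^{-3}$, so Mirsky's inequality gives
$$\sum_i\big(d\sigma_i(\mathsf G)-d\sigma_i(\mathsf H)\big)^2\le n^{-3}.$$
The numbers $d\sigma_i(\mathsf G)$ lie in $[0,\kappa_0]$ and vanish for $i>d$. On $[0,\kappa_0+1]$, the polynomial $q$ is Lipschitz and $O(s^2)$. Consequently,
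$$\Psi\le\frac1d\sum_{i\le d}q\big(d\sigma_i(\mathsf G)\big)+\zeta\le F+\omega+\zeta .$$

With probability at least $1-\alpha$, there is no exceedance, (9) holds, and $\widehat T$ is within $\zeta$ of its mean. Then $\widehat F\le F+2\omega+(7+\omega)\zeta$, and
$$\widehat L\ge\mathcal B^2-\frac{4\kappa}k-\frac{(16+2\omega)\zeta}\eta .$$
Choose $\zeta=\eta\varepsilon/(16+2\omega)$. ∎
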